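\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\Ot}{\widetilde O}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Bethe Approximation, Zeta Functions and Stable Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation estimates the partition function $Z$ of a factor graph by the Bethe partition function $Z_B$. Straszak and Vishnoi proved that $Z_B\le Z$ for bipartite normal factor graphs with real stable local polynomials. This gives the sign of the error but not its size. Formal expansions predict that $Z/Z_B$ is close to $\sqrt\zeta$, where $\zeta$ is the zeta function of a non-backtracking walk attached to the fixed point.

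We prove this prediction for stable factor graphs of bounded degree with a nondegenerate fixed point, provided that the walk mixes or dies quickly and rarely returns. We show that $\log(Z/Z_B)$ equals $\frac12\log\zeta$, with a relative error whose dependence on the return probability is optimal. There is also an additive remainder. It tends to zero for soft constraints and for exact degree constraints, and it is polynomial in the mixing time for arbitrary homogeneous ones.

The graph need not be random and belief propagation need not be contractive. For example, we determine the number of perfect matchings of the bipartite Ramanujan graphs of Lubotzky, Phillips and Sarnak up to a factor $1+o(1)$, in terms of their number of spanning trees.
\end{abstract}

\section{Introduction}

Many counting problems in combinatorics, coding theory and statistical physics ask for the partition function $Z$ of a factor graph. Exact evaluation is out of reach already for the permanent. In practice one runs belief propagation (BP) and reports the Bethe partition function $Z_B$ attached to its fixed point~\cite{YFW05}. On a tree the answer is exact. On a graph with cycles one would like to know how far off it is.

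\smallskip
Straszak and Vishnoi~\cite{SV17} found the sign of the error for a large class of models. They encoded each local function as a polynomial and showed that $Z_B\le Z$ if the graph is bipartite and these polynomials are real stable. The class contains permanents, matchings, subgraphs with prescribed degrees and Eulerian orientations.

The size of the error is much less understood. For permanents whose support has $n$ vertices and girth $g$, the best possible general bound on $Z/Z_B$ is $2^{n/g}$~\cite{DJ26a}. On a cubic graph this is never smaller than $\exp(\Omega(n/\log n))$, although on most cubic bipartite graphs the ratio is only of order $\sqrt n$.

\smallskip
There is a candidate for the true ratio. Linearizing BP at its fixed point gives a weighted non-backtracking matrix $P$ and a zeta function $\zeta=\det(I-P)^{-1}$~\cite{WF09}. Mori and Tanaka~\cite{MT12} proposed the estimate $Z\approx Z_B\sqrt\zeta$ and left open its justification for sparse graphs. Hard constraints are the most difficult case. For perfect matchings $P$ has the eigenvalue $1$, so BP is not contractive and $\zeta$ has a pole.

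\medskip
We show that real stability is enough to justify this estimate, and that it gives the finite quantity which replaces the pole. The idea is to encode the whole factor graph in one stable polynomial. Stability bounds the higher derivatives of its logarithm in terms of the second derivatives. This closes the hierarchy of equations for the corrections to BP. One consequence is that the bipartite Ramanujan graphs $H$ of~\cite{LPS88}, of fixed degree $d$ and with $n\to\infty$ vertices, satisfy
\[
\operatorname{pm}(H)^2\cdot\st(H)\ \sim\ \frac{2\pi(d-1)}{d(d-2)}\left(\frac{(d-1)^{2d-2}}{d^{\,3d/2-3}\,(d-2)^{d/2-1}}\right)^{n},
\]
where $\operatorname{pm}$ counts perfect matchings and $\st$ counts spanning trees.

\section{Factor Graphs, Bethe Approximation and Zeta Functions}

\subsection{Factor Graphs}

A normal factor graph $G=(F,E,\{g_a\}_{a\in F})$ is a graph whose nodes are called factors and whose $m=|E|$ edges carry binary variables. A factor $a$ with incident edges $\partial a$ has a local function $g_a:\{0,1\}^{\partial a}\to\R_{\ge0}$. The partition function and the local polynomials are
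\[
Z(G)=\sum_{\sigma\in\{0,1\}^E}\prod_{a\in F}g_a(\sigma_{\partial a}),\qquad h_a(x_a)=\sum_{\sigma\in\{0,1\}^{\partial a}}g_a(\sigma)\,x_a^\sigma .
\]
A real polynomial is \emph{real stable} if it does not vanish when all its variables lie in the open upper half-plane. We call $G$ \emph{stable} if it is bipartite, with left and right factors, and every $h_a$ is real stable.

A factor is a \emph{degree constraint} if $h_a=\sum_{|\sigma|=k_a}\lambda_a^\sigma x_a^\sigma$ for an integer $k_a$ and a positive vector $\lambda_a$. Such a polynomial is real stable, being a rescaled elementary symmetric polynomial. The case $k_a\equiv1$ gives permanents.

A \emph{half-edge} is a pair $i=(a,e)$ with $e\in\partial a$. We write $a(i)=a$ and $i\in\partial a$, and $\bar i$ is the other half of $e$. Quantities indexed by $e$ are also indexed by $i$ and $\bar i$. For $O\subseteq E$, the set of halves of edges in $O$ is $\vec O$.

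\subsection{Bethe Approximation}

We use the polynomial form of the Bethe partition function~\cite[Theorem 3.1]{SV17},
\begin{equation}\label{eq:bethe}
Z_B(G)=\max_{\beta\in[0,1]^E}\ \prod_{e\in E}\beta_e^{\beta_e}(1-\beta_e)^{1-\beta_e}\prod_{a\in F}\ \inf_{x_a>0}\frac{h_a(x_a)}{x_a^{\beta_a}} .
\end{equation}

\begin{theorem}[{\cite[Theorem 3.2]{SV17}}]\label{thm:sv}
Every stable $G$, possibly with parallel edges, satisfies $Z_B(G)\le Z(G)$.
\end{theorem}

A \emph{fixed point} of BP consists of messages $x_i>0$ and numbers $\beta_e\in(0,1)$ such that $x_ix_{\bar i}=\beta_i/(1-\beta_i)$ and each \emph{belief} $\alpha_a(\sigma)=g_a(\sigma)x_a^\sigma/h_a(x_a)$ has marginals $\beta_a$. For stable $G$, every fixed point attains the maximum in~\eqref{eq:bethe} (Lemma~\ref{lem:value}).

Let $X_a=(X_i)_{i\in\partial a}$ have law $\alpha_a$, independently for different factors. Put $v_e=\beta_e(1-\beta_e)$ and $V=\sum_e v_e$. Define a matrix $P$, indexed by half-edges, by
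\[
P(i,\bar k)=-\Cov(X_i,X_k)/v_i\qquad\text{for distinct half-edges $i,k$ of the same factor,}
\]
all other entries being zero. For stable $G$, this matrix is nonnegative with row sums at most $1$ (Lemma~\ref{lem:cov}). It describes the \emph{BP walk}, which enters a factor through $i$, leaves through $k$ and enters the next factor through $\bar k$. The walk dies with the missing probability. If every $h_a$ is homogeneous, it never dies and has the stationary law $\pi_i=v_i/(2V)$.

\begin{definition}
A fixed point is \emph{$\kappa$-nondegenerate} if all factors have degree at least two and $\Cov(X_i,X_k)\le-\kappa$ for all distinct half-edges $i,k$ of the same factor. Its \emph{return probability} is
\[
\rho=\max\Big\{\frac1m,\ \sup_{j\ge1}\ \max_{a(i)=a(k)}P^j(i,k)\Big\}.
\]
\end{definition}

Nondegeneracy implies that $v_e\ge\kappa$ and that the degrees are bounded in terms of $\kappa$.

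\begin{definition}\label{def:mix}
Suppose that, for an integer $\tau\ge2$ called the \emph{mixing time},
\begin{equation}\label{eq:mix}
\big|\tfrac12(P^\tau+P^{\tau+1})-\Pi\big|\le m^{-2}\qquad\text{entrywise.}
\end{equation}
We call $G$ \emph{dissipative} if this holds with $\Pi=0$. We call $G$ \emph{conservative} if it holds with $\Pi=\one\pi^{\top}$, every $h_a$ is homogeneous, and no two factors of degree two are adjacent. In the two cases we put, respectively,
\[
\zeta=\frac1{\det(I-P)}\qquad\text{and}\qquad\zeta=\frac{4\pi V}{\det'(I-P)},
\]
where $\det'$ is the product of the nonzero eigenvalues.
\end{definition}

Matchings with bounded positive activities, on graphs of bounded degree, are dissipative with $\tau=O(\log m)$. Perfect matchings of regular bipartite expanders are conservative with $\tau=O(\log m)$; see Appendix~\ref{sec:example}.

\subsection{Related Work}

For the permanent of an $n\times n$ matrix, the bound $Z_B\le Z$ is due to Gurvits~\cite{Gur11}, building on Schrijver~\cite{Sch98}. Anari and Oveis Gharan~\cite{AO17} gave a proof through stable polynomials, and we use the differential operators of~\cite{AO17,SV17}. The worst case of $Z/Z_B$ is $2^{n/2}$~\cite{AR19}, and $2^{2n/g}$ at girth $g$~\cite{DJ26a}. That $\log(Z/Z_B)=o(n)$ on regular bipartite graphs of growing girth was shown in~\cite{ACFK16}. Recent deterministic algorithms beat the Bethe approximation on all matrices, with exponential or subexponential error~\cite{Ana26,NP26,DJ26b,KLM26}.

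The loop series of Chertkov and Chernyak~\cite{CC06} expresses $Z/Z_B$ exactly, as a signed sum of exponentially many terms. Montanari and Rizzo~\cite{MR05} proposed to correct BP by expanding in cavity correlations; our Lemma~\ref{lem:equations} is an expansion of this kind, with error bounds. Watanabe and Fukumizu~\cite{WF09} related $\zeta$ to the Hessian of the Bethe free energy. Mori and Tanaka~\cite{MT12} derived $Z_B\sqrt\zeta$ from averages over large random covers and justified it in a weak coupling limit. Its justification for graphs of diverging girth is posed as an open problem in~\cite[Section 5.3.2]{Mor13}.

Formulas accurate to a factor $1+o(1)$ are known in two other regimes. For random graphs they come from small subgraph conditioning~\cite{Jan95,GJR10,AH26}. For large degrees they come from Gaussian approximation, as in McCullagh's formula for dense permanents~\cite{McC14} and the formula of Isaev, McKay and Zhang for Eulerian orientations of expanders of degree $\gg\log^8n$~\cite{IMZ23}.

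For small degrees, the latter authors observed numerically that the logarithm of the number of Eulerian orientations is close to its Bethe value plus half the deficit in the logarithm of the number of spanning trees~\cite{IMZ24}. A lower bound in terms of cycle counts is proved in~\cite{SVY26}. We are not aware of an earlier asymptotic formula for perfect matchings or Eulerian orientations in an explicit family of bounded degree expanders.

\section{Our Contribution}

\subsection{The Error of the Bethe Approximation}

\begin{theorem}[\textbf{Bethe Error via the Zeta Function}]\label{thm:main}
For every $\kappa>0$ there are $c,C>0$ with the following property. Let $G$ be a stable factor graph with a $\kappa$-nondegenerate fixed point. Suppose that $G$ is dissipative or conservative, and that $\rho\le\tau^{-C}$. Then
\[
\Big|\log\frac{Z(G)}{Z_B(G)}-\frac12\log\zeta\Big|\ \le\ \tau^{C}\big(\sqrt\rho\,|\log\zeta|+\mathcal R\big),
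\]
where
\[
\mathcal R=\begin{cases}\sqrt\rho&\text{if $G$ is dissipative,}\\ \rho^{\,c}&\text{if $G$ is conservative and all factors are degree constraints,}\\ 1&\text{for any other conservative $G$.}\end{cases}
\]
\end{theorem}

Suppose, for instance, that $\tau$ is polylogarithmic in $m$, the degrees are at least three and the girth is $\Omega(\log m)$. Then $\rho\le m^{-\Omega(1)}$, and the relative error is polynomially small. If moreover $\log\zeta\le m^{o(1)}$, then $Z=(1+m^{-\Omega(1)})Z_B\sqrt\zeta$ in the first two cases, and $Z_B\sqrt\zeta$ is within a quasi-polynomial factor of $Z$ in the third. The proof appears in Section~\ref{sec:proof}.

\begin{remark}[Sharpness]
The power of $\rho$ in the relative error is optimal. Take two factors with beliefs uniform on $\{100,010,001\}$. Join them by three paths of odd length $\ell$ whose inner factors have beliefs uniform on $\{00,01,10\}$. With $r=2^{1-\ell}$, formula~\eqref{eq:coeff} below gives $Z/Z_B=1+\frac34r^2+\frac12r^3$, whereas $\sqrt\zeta=1+\frac34r^2+O(r^4)$. A disjoint union of $r^{-3}$ copies has $\rho=\Theta(r^2)$, $\tau=O(\ell)$ and $\log\zeta=\Theta(1/r)$, and the left-hand side in Theorem~\ref{thm:main} is $\Theta(1)$.
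\end{remark}

\subsection{Consequences}

Without any assumption on mixing, the same method shows that the error per variable is exponentially small in the girth.

\begin{theorem}[\textbf{Upper Bound via Girth}]\label{thm:girth}
Let $G$ be a stable factor graph of girth $g$ and minimum degree at least three, with a $\kappa$-nondegenerate fixed point. Then $0\le\log(Z(G)/Z_B(G))\le Cme^{-cg}$, where $c,C>0$ depend only on $\kappa$.
\end{theorem}

For a connected $d$-regular bipartite graph $H$ on $n$ vertices, let $Z_k(H)$ be the number of $k$-regular spanning subgraphs. Thus $Z_1$ counts perfect matchings and $Z_{d/2}$ counts Eulerian orientations. Put
\[
z_{d,k}=\binom dk\sqrt{\frac{k^k(d-k)^{d-k}}{d^d}},\qquad
s_d=\frac{(d-1)^{d-1}}{(d^2-2d)^{d/2-1}},\qquad
\zeta_k(H)=\frac{2\pi k(d-k)}{d(d-2)}\cdot\frac{s_d^{\,n}}{\st(H)} .
\]

\begin{corollary}[\textbf{Counting in Expanders}]\label{cor:regular}
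Fix $d\ge3$, $1\le k<d$ and $\gamma>0$. If $H$ has second eigenvalue at most $d-\gamma$ and girth at least $\gamma\log n$, then, for some $c=c(d,\gamma)>0$ and as $n\to\infty$,
\[
\log\big(Z_k(H)/z_{d,k}^{\,n}\big)=\big(\tfrac12+O(n^{-c})\big)\log\zeta_k(H).
\]
For the bipartite graphs $X^{p,q}$ of~\cite{LPS88}, with $d=p+1$ fixed and $q\to\infty$,
\[
Z_k(X^{p,q})=\big(1+O(n^{-c})\big)\,z_{d,k}^{\,n}\sqrt{\zeta_k(X^{p,q})}.
\]
\end{corollary}

In particular, the coefficient $\frac12$ in the empirical rule of~\cite{IMZ24} is asymptotically exact on these graphs.

\subsection{Discussion}

The proof of Theorem~\ref{thm:sv} contracts the edges one by one, and uses stability to get the sign of the correlation between the two halves of the next edge. We contract all edges gradually and compute the size of this correlation. It is close to the expected number of returns of the BP walk, and integrating gives $\frac12\log\zeta$. The error is controlled by a continuity argument, in the style familiar from the lace expansion. In the conservative case the argument stops when polynomially many (in $\tau$) edges remain uncontracted. These last edges are handled by Theorem~\ref{thm:sv} in general, and by a switching argument for degree constraints.

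We have not been able to make the remainder $\mathcal R$ tend to zero for all homogeneous stable factors. The switching argument needs the weights in~\eqref{eq:chi}, which we construct only for degree constraints. We also do not treat unbounded degrees, or graphs with a few very short cycles.

\section{Loop Corrections via Polynomials}\label{sec:poly}

From now on $G$ is stable and a $\kappa$-nondegenerate fixed point is given. Constants $c,C$, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\kappa$. For a set $S$ of variables, $\partial_S=\prod_{i\in S}\partial_i$. Inequalities between matrices are entrywise.

\subsection{Derivatives of Stable Polynomials}

We use the following standard facts; see~\cite{Wag11}. Up to producing the zero polynomial, real stability is preserved by products, by fixing variables to real values, by the map $f(s)\mapsto f(-s)$, by real M\"obius substitutions of positive determinant (after clearing denominators), and by the operators $1-\lambda\partial_i\partial_k$ with $\lambda\ge0$~\cite{LS81}.

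Moreover, let $f$ be real stable and suppose that $p(z)=f(z\one_S)$ is not identically zero. Then $p$ is real-rooted, and $(\partial_l\log f)(z\one_S)$ has nonpositive imaginary part on the upper half-plane. Hence this rational function has simple real poles with positive residues, and its polynomial part is affine with nonpositive slope.

\begin{lemma}\label{lem:higher}
Let $f$ be multi-affine and real stable with $f(0)\ne0$, and put $B_{il}=-\partial_i\partial_l\log f(0)$. Then $B_{il}\ge0$ for all $i,l$. If $|S|=n\ge1$ and $B_{ik}\le\delta^2$ for all $i,k\in S$, then at the origin, for every variable $l$,
\[
\Big|\frac{\partial_Sf}{f}\Big|\le(n\delta)^n,\qquad\Big|\partial_l\frac{\partial_Sf}{f}\Big|\le n(n\delta)^{n-1}\sum_{i\in S}B_{il}.
\]
\end{lemma}

\begin{proof}
Assume $f(0)=1$, and write $p(z)=f(z\one_S)=\prod_{j=1}^n(1+\lambda_jz)$ with $\lambda_j$ real, possibly zero. Then $\sum_j\lambda_j^2=\sum_{i,k\in S}B_{ik}\le n^2\delta^2$. As $\partial_Sf(0)=\prod_j\lambda_j$, the first bound follows.

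Put $\lambda_0=0$. By the facts above, $\varphi(z)=(\partial_l\log f)(z\one_S)$ has the form
\[
\varphi(z)=\varphi(0)-\sum_{j=0}^n\frac{w_jz}{1+\lambda_jz},\qquad w_j\ge0,\qquad\sum_jw_j=-\varphi'(0)=\sum_{i\in S}B_{il}.
\]
The case $S=\{i\}$ shows that $B_{il}\ge0$. The quantity in the second bound is the coefficient of $z^n$ in $(\varphi(z)-\varphi(0))p(z)$. The bound follows because the coefficient of $z^{n-1}$ in each $p(z)/(1+\lambda_jz)$ has modulus at most $n(n\delta)^{n-1}$.
\end{proof}

The next lemma is well known; see~\cite{BBL09}.

\begin{lemma}\label{lem:cov}
If a random binary vector has a real stable generating polynomial $h$, then its covariance matrix has nonpositive off-diagonal entries and nonnegative row sums.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:higher} for $h(\one+s)$. The sum of row $i$ is the derivative at $z=1$ of $z\,(\partial_i\log h)(z\one)$. This function lies in $[0,1]$ for $z>0$. So it equals $\sum_jw_jz/(z+r_j)$ with $w_j,r_j\ge0$, and it is nondecreasing.
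\end{proof}

The following is a concavity argument of the kind given in~\cite{Von13} for permanents and in~\cite{HV24} for homogeneous factors.

\begin{lemma}\label{lem:value}
At the fixed point, $Z_B(G)=\prod_ah_a(x_a)\prod_e(1-\beta_e)$.
\end{lemma}

\begin{proof}
The right-hand side is the objective in~\eqref{eq:bethe} at $\beta$, since the infima are attained at the messages. Write the logarithm of the objective as $\sum_a\phi_a$, giving half of each edge term to each endpoint. Take a point in the relative interior of the Newton polytope of $h_a$, and let $\Xi$ be the covariance matrix of the exponential tilt of $\alpha_a$ with this mean. By Legendre duality, the second derivative of $\phi_a$ in a tangent direction $\Xi y$ is
\[
-y^\top\Xi y+\tfrac12\,y^\top\Xi\operatorname{diag}(\Xi)^{-1}\Xi y .
\]
This is nonpositive, because $2\operatorname{diag}(\Xi)-\Xi$ is positive semidefinite by Lemma~\ref{lem:cov}. So $\sum_a\phi_a$ is concave. The relation $x_ix_{\bar i}=\beta_i/(1-\beta_i)$ says that $0$ is a supergradient at $\beta$.
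\end{proof}

\subsection{The Factor Graph as One Polynomial}

Put $\xi_i=X_i-\beta_i$ at left factors and $\xi_i=\beta_i-X_i$ at right factors. For $t\in[0,1]^E$ define
\[
q_a(s)=\Ex\prod_{i\in\partial a}\Big(1+\frac{s_i\xi_i}{v_i}\Big),\qquad
f_t(s)=\prod_{e=\{i,\bar i\}}\big(1-t_ev_e\partial_i\partial_{\bar i}\big)\prod_{a\in F}q_a(s).
\]
At a left factor, $q_a$ comes from the generating polynomial of $\alpha_a$ by the M\"obius substitutions $(1+s_i/\beta_i)/(1-s_i/(1-\beta_i))$. At a right factor one also replaces $s$ by $-s$. Hence $f_t$ is multi-affine, and it is real stable whenever $f_t(0)\ne0$. No variable has been set to zero.

Let $b_e(1)=\beta_e$ and $b_e(0)=1-\beta_e$. For $e=\{i,\bar i\}$ put
\[
\omega_e=1-t_e\,\frac{\xi_i\xi_{\bar i}}{v_e}=1-t_e+t_e\,\frac{\one[X_i=X_{\bar i}]}{b_e(X_i)} .
\]
On multi-affine polynomials $\partial_i(1-\lambda\partial_i\partial_{\bar i})=\partial_i$. So, for every set $S$ of half-edges,
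\begin{equation}\label{eq:coeff}
\partial_Sf_t(0)=\Ex\Big[\prod_{i\in S}\frac{\xi_i}{v_i}\prod_{e:\ e\cap S=\emptyset}\omega_e\Big].
\end{equation}
In particular $f_t(0)>0$ if all $t_e<1$, and by Lemma~\ref{lem:value},
\[
f_{0}(0)=1,\qquad f_{\one}(0)=Z(G)/Z_B(G).
\]
Expanding $f_t(0)$ in $t$ gives the loop series of~\cite{CC06}.

Suppose that $f_t(0)>0$, and define
\[
u_i=\partial_i\log f_t(0),\qquad B_{il}=-\partial_i\partial_l\log f_t(0),\qquad\Gamma(i,l)=v_lB_{i\bar l}.
\]
Note that $B_{ii}=u_i^2$, and that for $e=\{i,\bar i\}$,
\begin{equation}\label{eq:flow}
\frac{\partial}{\partial t_e}\log f_t(0)=v_e(B_{i\bar i}-u_iu_{\bar i})=\tfrac12\big(\Gamma(i,i)+\Gamma(\bar i,\bar i)\big)-v_eu_iu_{\bar i}.
\end{equation}
Let $d_a$ be the largest of the numbers $B_{\bar k\bar k'}$ and $B_{k\bar k}$ with $k,k'\in\partial a$, and let $\delta=\max_a\sqrt{d_a}$. Thus $|u_i|\le\delta$ for all $i$. Let $T=\operatorname{diag}(t_i)$ and $D=\operatorname{diag}(d_{a(i)})$, and let $J$ be the permutation matrix of $i\mapsto\bar i$.

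\begin{lemma}\label{lem:equations}
If $\delta\le1$, then $u=PTu+y$ and $\Gamma=P+PT\Gamma+Y$, where
\[
|y_i|\le Cd_{a(i)},\qquad|Y|\le C(\delta P+DJ)(I+\Gamma).
\]
If every $h_a$ is homogeneous, then also $v^\top y=0$, and all entries of $v^\top Y$ are $O(\delta)$.
\end{lemma}

\begin{proof}
Fix $i\in\partial a$. For $S\subseteq\partial a$ put $\bar S=\{\bar k:k\in S\}$ and $\nabla_S=\prod_{k\in S}(-t_kv_k\partial_{\bar k})$. Then $f_t=\sum_S(\partial_Sq_a)\nabla_S\tilde f$, where $\tilde f$ is multi-affine and does not involve the variables of $a$. Differentiate in $s_i$, write $\partial_iq_a=q_a\,\partial_i\log q_a$, and use the Leibniz rule. Since $\nabla_S\nabla_{S'}\tilde f=0$ when $S$ and $S'$ intersect, we obtain the exact identity
\begin{equation}\label{eq:exact}
\partial_i\log f_t=\sum_{S\subseteq\partial a}\big(\partial_S\partial_i\log q_a\big)\cdot\frac{\nabla_Sf_t}{f_t}.
\end{equation}

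All derivatives of $\log q_a$ that occur below are $O(1)$ at the origin. There $\partial_i\log q_a=0$, and $\partial_k\partial_i\log q_a=-P(i,\bar k)/v_k$ for $k\ne i$. Moreover, $\partial_i^2\log q_a=-(\partial_i\log q_a)^2$ vanishes at the origin together with its gradient.

Evaluate~\eqref{eq:exact} at $0$. The terms with $|S|\le1$ give $(PTu)_i$. The others are $O(d_a)$ by Lemma~\ref{lem:higher} applied to $\bar S$.

Next apply $-v_l\partial_l$ to~\eqref{eq:exact} and evaluate at $0$. The left side becomes $\Gamma(i,\bar l)$. The derivative can fall on $\log q_a$ only if $l\in\partial a$. These terms total $P(i,\bar l)+O(\delta)$ if $l\ne i$, and $O(d_a)$ if $l=i$. When the derivative falls on $\nabla_Sf_t/f_t$, the terms with $|S|=1$ give $(PT\Gamma)(i,\bar l)$. By Lemma~\ref{lem:higher}, a term with $|S|\ge2$ is
\[
O\Big(d_a^{(|S|-1)/2}\sum_{k\in S}\Gamma(\bar k,\bar l)\Big),
\]
and it vanishes if $|S|=2$ and $i\in S$. As $P(i,\bar k)\ge\kappa$ for $k\in\partial a\setminus\{i\}$, this proves the bound on $Y$.

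In the homogeneous case $\sum_i\xi_i=0$ almost surely. Also $(\xi_i+\xi_{\bar i})\omega_e=(1-t_e)(\xi_i+\xi_{\bar i})$, since both sides vanish when $X_i=X_{\bar i}$. Multiplying $\sum_i\xi_i$ by $\prod_e\omega_e$ and using~\eqref{eq:coeff} gives $v^\top(I-T)u=0$. Multiply instead by $(\xi_l/v_l)\prod_{e\not\ni l}\omega_e$, and use $\xi_l^2=v_l\pm(1-2\beta_l)\xi_l$. This gives
\[
0=\sum_{i\ne l,\bar l}(1-t_i)v_i(u_iu_l-B_{il})+v_l(u_lu_{\bar l}-B_{l\bar l})+1\pm(1-2\beta_l)u_l .
\]
Hence $\sum_i(1-t_i)v_iB_{il}=1+O(\delta)$. Both claims now follow from $v^\top P=v^\top$.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

We state four lemmas, deduce Theorems~\ref{thm:main} and~\ref{thm:girth}, and then prove the lemmas. We write $x\lesssim y$ for $x\le\tau^Cy$, and $x=\Ot(y)$ for $|x|\lesssim y$. In a matrix inequality, a scalar stands for the matrix with all entries equal to it.

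\subsection{The Main Lemmas}

We work in one of two settings.
\begin{itemize}
\item[(D)] For some $\tau\ge2$, the row sums of $P^\tau$ are at most $\eps\le\frac12$, and $t\in[0,1]^E$ is arbitrary.
\item[(C)] $G$ is conservative, $t\ne\one$, and $\eps=1/\sum_e(1-t_e)$.
\end{itemize}
In both settings $PT$ has spectral radius less than $1$; in (C) this holds because $P$ is irreducible. Put
\[
N=(I-PT)^{-1},\qquad R=\sum_{j=0}^\tau P^j,\qquad\Lambda=\sum_{j=1}^\tau\tr P^j,\qquad\Psi(t)=\log f_t(0)+\tfrac12\log\det(I-PT).
\]

\begin{lemma}[Interpolation]\label{lem:interp}
There is $C_0$ such that, if $\rho+\eps\le\tau^{-C_0}$, then $f_t(0)>0$ and:
\begin{itemize}
\item[(a)] $|u_i|+B_{i\bar i}\lesssim\rho+\eps$ for all $i$, and $|\Gamma-NP|\lesssim\sqrt{\rho+\eps}\,(PR+RJR+\rho+\eps)$;
\item[(b)] $|\partial\Psi/\partial t_e|\lesssim(\rho+\eps)^{3/2}$ for all $e$;
\item[(c)] if all $t_e$ are equal, then $\sum_e|\partial\Psi/\partial t_e|\lesssim\sqrt{\rho+\eps}\,(\Lambda+m\eps)$.
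\end{itemize}
\end{lemma}

For the other three lemmas, let $G$ be conservative and let $\rho\le\tau^{-C}$ with $C$ large. A cycle of length $g$ forces $\rho\ge\kappa^g$. So we can take $L=\lfloor c_1\log(1/\rho)\rfloor$ with $c_1$ so small that the girth exceeds $2L$, and every edge is within distance $2L$ of at most $\rho^{-1/2}$ edges. Put $\eta=\rho^{c_2}$, with $c_2\le\frac12$ a sufficiently small constant.

Let $K$ be an integer with $\tau^{C_1}\le K\le\eta^{-1/4}$, where $C_1$ is a large constant. Since $m\ge1/\rho$, we can greedily choose a set $O$ of $K$ edges at mutual distance at least $2L$. Put $V_O=\sum_{e\in O}v_e$, and let $Z_O=f_t(0)$ for $t=\one_{E\setminus O}$. Thus $Z_O$ describes the graph in which the edges of $O$ are cut, and $Z_\emptyset=Z(G)/Z_B(G)$.

\begin{lemma}[The cut graph]\label{lem:cut}
$\displaystyle\Big|\log Z_O-\frac12\log\frac{\zeta}{4\pi V_O}\Big|\lesssim\sqrt\rho\,(1+|\log\zeta|)+K^{-1/2}$.
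\end{lemma}

\begin{lemma}[Closing the cut]\label{lem:close}
$c\le Z_\emptyset/Z_O\le\kappa^{-K}$.
\end{lemma}

\begin{lemma}[Closing the cut for degree constraints]\label{lem:switch}
If all factors are degree constraints, then $Z_\emptyset/Z_O=(1+O(1/K))\sqrt{4\pi V_O}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A dissipative $G$ satisfies (D) with $\eps=4/m\le4\rho$. Since $\Psi(0)=0$, integrating Lemma~\ref{lem:interp}(c) along the diagonal gives $|\Psi(\one)|\lesssim\sqrt\rho\,(\Lambda+1)$. This is the claim, as $\log\zeta=\sum_j\tr P^j/j\ge\Lambda/\tau$.

For conservative $G$, combine Lemmas~\ref{lem:cut} and~\ref{lem:close} with $K=\lceil\tau^{C_1}\rceil$. For degree constraints, combine Lemmas~\ref{lem:cut} and~\ref{lem:switch} with $K=\lfloor\eta^{-1/4}\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:girth}]
The lower bound is Theorem~\ref{thm:sv}. Since $\omega_e\le1/\kappa$, we may assume that $g$ is large. Each transition of the BP walk has probability at most $1-\kappa$, and two half-edges are joined by at most one trajectory of length less than $g/2$. Also $m\ge2^{\Omega(g)}$. Hence $\rho\le e^{-cg}$.

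Let $\theta=1-\rho^{c'}$ with $c'$ small. Resample each $X_i$ from its marginal, independently with probability $1-\sqrt\theta$. This replaces $q_a(s)$ by $q_a(\sqrt\theta s)$, $P$ by $\theta P$, and $f_\one(0)$ by $f_{\theta\one}(0)$. The new beliefs have the same marginals, so they come from a fixed point of a stable factor graph, and it is $\kappa/2$-nondegenerate. Setting (D) holds with $\eps=\rho$ and $\tau=\lceil\rho^{-c'}\log(1/\rho)\rceil$.

For small $c'$, Lemma~\ref{lem:interp}(a) and~\eqref{eq:flow} give $\log f_{\theta\one}(0)\le\tau^Cm\rho\le m\sqrt\rho$. Finally, \eqref{eq:coeff} shows that $f_\one(0)\le\theta^{-m}f_{\theta\one}(0)$.
\end{proof}

\subsection{Estimates for the BP Walk}

Symmetry of the covariance gives the reversal identity
\begin{equation}\label{eq:rev}
v_iP^j(i,k)=v_kP^j(\bar k,\bar i).
\end{equation}
So all powers of $P$ have column sums $O(1)$. In both settings $P^j=O(\eps)$ for $j\ge\tau$. Let
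\[
r_a=\sum_{j=1}^\tau\ \sum_{k,k'\in\partial a}P^j(k,k')\lesssim\rho .
\]
We say that a pair of distinct half-edges is \emph{attached to $a$} if it is $\{\bar k,\bar k'\}$ or $\{k,\bar k\}$ with $k,k'\in\partial a$.

\begin{lemma}\label{lem:walks}
We have $\sum_ar_a\lesssim\Lambda$. For $i\ne l$,
\begin{equation}\label{eq:meet}
(PR+RJR)(i,\bar l)\lesssim\sum_{j=1}^{2\tau+1}\big(P^j(i,l)+P^j(l,i)+P^j(i,\bar l)\big).
\end{equation}
If $\{i,l\}$ is attached to $a$, the right side is $\lesssim r_a+\eps$.
\end{lemma}

\begin{proof}
A trajectory counted by $r_a$ leaves $a$ along a path, follows a closed walk that is non-backtracking also at its base point, and returns along the same path. The path may be empty. Fix the closed walk and the length of the path. The probabilities of the possible return paths sum to at most $1$, and each determines the outward path. Closing the walk up at its base point costs a factor of at most $1/\kappa$. Summing over closed walks and lengths gives $\sum_ar_a\lesssim\Lambda$.

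In~\eqref{eq:meet} only $RJR$ needs an argument. By~\eqref{eq:rev}, $RJR(i,\bar l)=O(\sum_kR(i,k)R(l,k))$. This sum runs over pairs of trajectories from $i$ and $l$ with a common end. Remove their longest common final segment; summing over that segment costs a factor $\tau+1$. If one trajectory is a final segment of the other, we obtain a term $P^j(i,l)$ or $P^j(l,i)$. Otherwise the remaining parts end at distinct half-edges $k_1,k_2$ of one factor, and
\[
P^{j_1}(i,k_1)P^{j_2}(l,k_2)\le C\,P^{j_1}(i,k_1)\,P(k_1,\bar k_2)\,P^{j_2}(\bar k_2,\bar l).
\]
The sum over $k_1,k_2$ is at most $CP^{j_1+j_2+1}(i,\bar l)$.

Let $\{i,l\}$ be attached to $a$, and take a trajectory counted on the right of~\eqref{eq:meet}. If it starts at $\bar k$ with $k\in\partial a$, prepend a step from another half-edge of $a$, at a cost of at most $1/\kappa$. If it ends at such a $\bar k$, delete its last step. The result goes from $\partial a$ to $\partial a$, and it has positive length because $P(k,\bar k)=0$. Lengths up to $\tau$ are counted by $r_a$, and longer ones contribute $\lesssim\eps$.
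\end{proof}

For a matrix $A$, let $\|A\|_*$ be the least $\lambda$ such that $|A|\le\lambda(R+A')$ for some $A'\ge0$ with entries at most $\eps$ and row sums at most $1$. This is a norm. We call $A$ \emph{tame} if $\|A\|_*\lesssim1$. The row and column sums of $R$ are $O(\tau)$, and $R^2\le(\tau+1)\sum_{j\le2\tau}P^j$. It follows that $\|A_1A_2\|_*\lesssim\|A_1\|_*\|A_2\|_*$. It also follows that a tame $A\ge0$ has row sums $\lesssim1$ and satisfies
\begin{equation}\label{eq:tame}
AP(R+\eps)\lesssim PR+\eps,\qquad AJ(R+\eps)\lesssim RJR+\eps .
\end{equation}

In setting (C) the row sums of $N$ can be very large. The next lemma shows that only a matrix of rank one is responsible.

\begin{lemma}\label{lem:green}
We have $0\le N\lesssim R+\eps$ and $N=N_0+wv^\top$, where $N_0$ is tame and $0\le w\lesssim\eps$. In setting (D), $w=0$. If all $t_e$ are equal, the column sums of $|N_0|$ are $\lesssim1$.
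\end{lemma}

\begin{proof}
In setting (D) we have $N\le\sum_jP^j$, and $\sum_{j>\tau}P^j$ has row sums at most $2\tau\eps$. The column sums are bounded by~\eqref{eq:rev}.

In setting (C), put $\bar R=R-\frac12P^\tau$ and $\mathcal E=\frac12(P^\tau+P^{\tau+1})-\Pi$. Then
\[
(I-P+\Pi)\big(\bar R-(\tau-\tfrac12)\Pi\big)=I-\mathcal E .
\]
By~\eqref{eq:mix}, the inverse $M=(I-P+\Pi)^{-1}$ exists and
\begin{equation}\label{eq:M}
M=\bar R+O(\tau/m).
\end{equation}
Since $\eps\ge1/m$, $M$ is tame. The nonnegative matrix $\Sigma=NP(I-T)$ satisfies $N(I-P)=I-\Sigma$, so it is stochastic. Using $\Pi M=\Pi$ we get
\begin{equation}\label{eq:N}
N=(I-\Sigma)M+wv^\top,\qquad w=N\one/(2V).
\end{equation}
Applying this to $P(I-T)\one$ gives $1=O(\tau)+w_i\,v^\top(I-T)\one$, and hence $w\lesssim\eps$. Since $\Sigma\bar R\ge0$, equations~\eqref{eq:M} and~\eqref{eq:N} give $N\lesssim R+\eps$.

Therefore $\Sigma\lesssim RP+\eps\one\one^\top(I-T)$. The last matrix has row sums $2$, so $\Sigma$ is tame, and so is $N_0=(I-\Sigma)M$. If all $t_e$ are equal, then $\Sigma$ is a convex combination of powers of $P$, and its column sums are $O(1)$.
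\end{proof}

\subsection{Proof of Lemma~\ref{lem:interp}}

\begin{proof}
We first assume that $f_t(0)>0$ and $\delta\le\delta_0=\tau^{-C'}$, with $C'$ large. The implied constants below do not depend on $C'$ or $C_0$.

Put $\Theta=|\Gamma-NP|$. By Lemmas~\ref{lem:equations} and~\ref{lem:green}, $u=Ny=N_0y$ and $\Gamma-NP=N_0Y+wv^\top Y$. Therefore
\[
\Theta\le C|N_0|(\delta P+DJ)(I+NP+\Theta)+\Ot(\delta\eps).
\]
The series $U=\sum_{j\ge0}(C\delta|N_0|P)^j|N_0|$ converges in $\|\cdot\|_*$ to a tame matrix. If all $t_e$ are equal, its column sums are also $\lesssim1$. Move the term $C\delta|N_0|P\Theta$ to the left and invert. Using $I+NP\lesssim R+\eps$ and~\eqref{eq:tame}, we get
\begin{equation}\label{eq:theta}
\Theta\lesssim\delta(PR+\eps)+\delta^2RJR+UDJ\Theta .
\end{equation}

We use~\eqref{eq:theta} three times. Taking largest entries gives $\max\Theta\lesssim\delta+\delta^2\max\Theta$, so $\Theta\lesssim\delta$. Substituting this on the right gives $\Theta\lesssim\delta(R+\eps)+\delta^2$. Substituting once more, and writing $z=UD\one\lesssim\delta^2$, gives
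\begin{equation}\label{eq:theta2}
\Theta(i,l)\lesssim\delta\,(PR+RJR)(i,l)+\delta\eps+\delta^2z_i .
\end{equation}
Also $|u_i|\le Cz_i$, so $B_{ii}=u_i^2\lesssim\delta^2z_i$.

Put $z(a)=\sum_{k\in\partial a}(z_k+z_{\bar k})$. Since $\Gamma\le NP+\Theta$ and $NP\lesssim PR+\eps$, Lemma~\ref{lem:walks} and~\eqref{eq:theta2} give
\begin{equation}\label{eq:d}
d_a\lesssim r_a+\eps+\delta^2z(a).
\end{equation}
Maximizing over $a$ yields $\delta^2\lesssim\rho+\eps+\delta^4$, and hence
\begin{equation}\label{eq:delta}
\delta^2\lesssim\rho+\eps .
\end{equation}

We now remove the initial assumption. Choose $C_0$ so large that~\eqref{eq:delta} implies $\delta\le\delta_0/2$. Follow the path $\theta t$ for $0\le\theta<1$. Along it $f_{\theta t}(0)>0$, $\delta$ is continuous, and $\eps$ is at most its final value. At $\theta=0$ we have $\delta=0$, because a small $\rho$ excludes parallel edges. Since $\delta$ cannot take values in $(\delta_0/2,\delta_0]$, it stays at most $\delta_0/2$. By~\eqref{eq:flow}, $\log f_{\theta t}(0)$ stays bounded as $\theta\to1$. So $f_t(0)>0$ and $\delta\le\delta_0/2$ at $t$.

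Part (a) follows from~\eqref{eq:theta2} and~\eqref{eq:delta}. For $e=\{i,\bar i\}$, the derivative of $\log\det(I-PT)$ in $t_e$ is $-NP(i,i)-NP(\bar i,\bar i)$. With $a=a(i)$, we get from~\eqref{eq:flow} that
\[
|\partial\Psi/\partial t_e|\le\Theta(i,i)+\Theta(\bar i,\bar i)+u_i^2+u_{\bar i}^2\lesssim\delta(r_a+\eps)+\delta^2z(a).
\]
This gives (b). If all $t_e$ are equal, then $\sum_az(a)\lesssim\sum_ad_a$. Summing~\eqref{eq:d} over $a$ and absorbing the last term gives $\sum_ad_a\lesssim\Lambda+m\eps$, and (c) follows.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:cut} and~\ref{lem:close}}

We first record two facts. By~\eqref{eq:mix}, each eigenvalue $\lambda$ of $P$ on $\ker\Pi$ has $|\lambda^\tau(1+\lambda)|\le4/m$. The spectrum is symmetric about $0$ because $G$ is bipartite. So $\pm1$ are simple eigenvalues, and all others satisfy $|\lambda|^\tau\le4/m$. Expanding $\log(1-\lambda)$ in a power series gives
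\begin{equation}\label{eq:logzeta}
\log\zeta=\sum_{j=1}^\tau\frac{\tr P^j}{j}+\log\frac V\tau+O(1).
\end{equation}
The walk reaches all half-edges within $\tau+1$ steps, so $\log m=O(\tau)$. In particular $\Lambda\lesssim1+|\log\zeta|$.

Second, a trajectory of $L$ steps is determined by its endpoints, by the girth bound. It crosses at least $(L-1)/2$ factors of degree at least three, and at each of them its transition probability is at most $1-\kappa$. Hence $P^j\le\eta$ for $j\ge L$ if $c_2$ is small. A trajectory of positive length from $\vec O$ to $\vec O$ has at least $L$ steps. So \eqref{eq:M} and~\eqref{eq:meet} give, for $i,l\in\vec O$,
\begin{equation}\label{eq:far}
|MP(i,l)|\lesssim\eta,\qquad\text{and}\qquad(PR+RJR)(i,\bar l)\lesssim\eta\quad\text{if }i\ne l .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
We join $0$ to $\one_{E\setminus O}$ by two segments. The first is $t=\theta\one$ with $0\le\theta\le1-1/(\rho m)$. Here $\eps=1/(m(1-\theta))\le\rho$. By Lemma~\ref{lem:interp}(c), $\Psi$ changes by $\lesssim\sqrt\rho\,(\Lambda+\log m)$.

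On the second segment, $1/\eps$ decreases linearly from $1/\rho$ to $K$, so $\rho\le\eps$. Its $\ell_1$-length is at most $1/\rho+K\le3(1/\rho-K)$. By Lemma~\ref{lem:interp}(b), $\Psi$ changes by $\lesssim\int_K^\infty x^{-3/2}\,dx$. Thus
\[
|\Psi(\one_{E\setminus O})|\lesssim\sqrt\rho\,(1+|\log\zeta|)+K^{-1/2}.
\]

It remains to evaluate the determinant at $t=\one_{E\setminus O}$. We have $I-PT=M^{-1}(I+MP(I-T)-\Pi)$ and $\det M^{-1}=\det'(I-P)$. Let $A$ be the restriction of $MP$ to $\vec O\times\vec O$. The formula for a rank one update, together with $\pi^\top MP=\pi^\top$, gives
\[
\frac{\det(I-PT)}{\det'(I-P)}=\det(I+A)\cdot\pi_{\vec O}^\top(I+A)^{-1}\one=\frac{V_O}{V}\big(1+\Ot(K^2\eta)\big),
\]
where the last step uses~\eqref{eq:far}. Since $K^2\eta\le K^{-2}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
The upper bound holds because $\omega_e\le1/\kappa$. For the lower bound take $t=\one_{E\setminus O}$, so that $\eps=1/K$. Let $\nu$ be the law of $\xi=(\xi_i)_{i\in\vec O}$ after reweighting by $\prod_{e\notin O}\omega_e/Z_O$. Write $\xi_i=X_i'-\beta_i'$, where $(X_i',\beta_i')$ is $(X_i,\beta_i)$ on the left and $(1-X_i,1-\beta_i)$ on the right.

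By~\eqref{eq:coeff}, $\Ex_\nu\prod_{i\in\vec O}(1+s_i\xi_i/v_i)$ is a specialization of $f_t/Z_O$. So $X'$ has a real stable generating polynomial under $\nu$. Moreover $\sum_{i\in\vec O}\xi_i=0$ almost surely under $\nu$, and
\[
\Ex_\nu\xi_i=v_iu_i=\Ot(1/K),\qquad\Cov_\nu(\xi_i,\xi_l)=-v_i\Gamma(i,\bar l)\quad(i\ne l).
\]

The stochastic matrix $\Sigma$ is supported on the columns in $\vec O$, where it agrees with $NP$. By~\eqref{eq:N} and~\eqref{eq:far}, $NP(i,l)=w_iv_l+\Ot(\eta)$ for $i,l\in\vec O$. Summing over $l$ shows that $w_i=\Omega(1/K)$. By Lemma~\ref{lem:interp}(a) and~\eqref{eq:far}, $\Gamma(i,\bar l)=NP(i,\bar l)+\Ot(K^{-3/2})$ for distinct $i,l\in\vec O$. So all off-diagonal covariances are at most $-c/K$.

Let $\theta\perp\one$ be a unit vector, and put $Q=\langle\theta,\xi\rangle$. The covariance matrix has zero row sums, so
\[
\operatorname{Var}_\nu Q=-\tfrac12\sum_{i\ne l}\Cov_\nu(\xi_i,\xi_l)(\theta_i-\theta_l)^2=\Omega(1),\qquad\Ex_\nu Q=\Ot(K^{-1/2}).
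\]
By Lemma~\ref{lem:cov}, every exponential tilt of $\nu$ has a covariance matrix of norm at most $\frac12$. So $Q$ is sub-Gaussian and $\Ex_\nu Q^4=O(1)$. H\"older's inequality gives $\Ex_\nu|Q|=\Omega(1)$. As the mean is small, $\Ex_\nu\max(Q,0)=\Omega(1)$, and so $\nu(Q>0)\ge c$. Consequently
\[
\inf_{\theta\in\R^{\vec O}}\Ex_\nu\, e^{\langle\theta,X'-\beta'\rangle}\ge c .
\]

Consider now the stable factor graph with edge set $\vec O$ that has one left factor, carrying the law of $X'$, and for each $\{i,\bar i\}\in O$ a right factor with polynomial $x_i/\beta_i'+x_{\bar i}/\beta_{\bar i}'$. Its partition function is $Z_\emptyset/Z_O$. In the objective~\eqref{eq:bethe} at the point $\beta'$, the right factors cancel the edge terms exactly, which leaves the infimum above. Theorem~\ref{thm:sv} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:switch}}

We compare different values of the cut half-edges by flipping paths. Short augmenting paths in expanders were used to obtain polynomial bounds in~\cite{GK10,ENO22}. To get an asymptotic equality, we weight the paths by a Markov chain whose stationary law is known exactly for every configuration.

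\begin{proof}
\emph{Exchange weights.} The following construction is in the spirit of windability~\cite{McQ13}. If $\sigma_i\ne\sigma_k$, let $\sigma^{ik}$ be $\sigma$ with both coordinates flipped, and put
\[
\chi_a(\sigma,\sigma^{ik})=\sum_{\sigma':\ \sigma'_i\ne\sigma_i,\ \sigma'_k\ne\sigma_k}\frac{2\,\alpha_a(\sigma)\alpha_a(\sigma')}{\|\sigma-\sigma'\|_1}.
\]
Flipping $i$ and $k$ in both $\sigma$ and $\sigma'$ preserves the summand. For fixed $i$ and $\sigma'$ with $\sigma'_i\ne\sigma_i$, there are $\|\sigma-\sigma'\|_1/2$ choices of $k$. Hence
\begin{equation}\label{eq:chi}
\chi_a(\sigma,\sigma^{ik})=\chi_a(\sigma^{ik},\sigma),\qquad\sum_{k:\ \sigma_k\ne\sigma_i}\chi_a(\sigma,\sigma^{ik})=\alpha_a(\sigma)\,|\sigma_i-\beta_i| .
\end{equation}
By negative correlation, the events $(X_i,X_k)=(0,1)$ and $(X_i,X_k)=(1,0)$ each have probability at least $\kappa^2$. The ratio of these probabilities is the factor by which exchanging $i$ and $k$ changes $\alpha_a$. So $\alpha_a(\sigma)=\Omega(1)$ and $\chi_a(\sigma,\sigma^{ik})=\Omega(1)$ whenever $|\sigma|=k_a$.

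\smallskip
\emph{A Markov chain.} A \emph{configuration} is a vector $X\in\{0,1\}^{\vec E}$ with $X_i=X_{\bar i}$ outside $\vec O$ and with positive weight
\[
W(X)=\prod_a\alpha_a(X_a)\Big/\prod_{e\notin O}b_e(X_e).
\]
Fix one. Its \emph{arcs} are the edges outside $O$ and the half-edges in $\vec O$. An arc $x$ points from left to right if $X_x=1$, and from right to left otherwise. Its mass is $\mu(x)=|X_x-\beta_x|$. A half-edge in $\vec O$ is an \emph{entry} if it points into its factor, and an \emph{exit} otherwise. The degree constraints force exactly $K$ entries.

If $x$ points into $a$ and $y$ points out of $a$, we send the flow
\[
\phi(x,y)=\chi_a(X_a,X_a^{xy})/\alpha_a(X_a)=\Omega(1)
\]
from $x$ to $y$. We call these moves \emph{real}. By~\eqref{eq:chi}, each arc $x$ receives $\mu(x)$ unless it is an entry, and emits $\mu(x)$ unless it is an exit.

We complete $\phi$ to a circulation by \emph{virtual} moves. For each $e\in O$ add a state $*_e$. It receives $\mu(x)$ from each exit $x$ of $e$ and sends $\mu(x)$ to each entry $x$ of $e$. New states with a surplus send it directly to those with a deficit. Now every state has a throughput $\mu(x)\in[\kappa,2]$, and the total throughput is $n_X=\Theta(m)$. The chain $Q_X(x,y)=\phi(x,y)/\mu(x)$ has the stationary law $\mu/n_X$. Let $\widetilde Q=(I+Q_X)/2$.

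\smallskip
\emph{Mixing.} Let $E'\subseteq E$, and let $n'$ be the number of factors that meet both $E'$ and its complement. By~\eqref{eq:mix}, the stationary BP walk starts in $E'$ and is outside it at time $\tau$ or $\tau+1$ with probability $\Omega(|E'||E\setminus E'|/m^2)$. It leaves $E'$ in a given step with probability $O(n'/m)$. So $n'=\Omega(\min\{|E'|,|E\setminus E'|\}/\tau)$.

In the new chain, the arcs at any factor are connected by flows of size $\Omega(1)$, and so are the three states that replace an edge of $O$. A circulation crosses every cut equally in both directions. Hence $\widetilde Q$ has conductance $\Phi=\Omega(1/\tau)$.

For a lazy chain, reversible or not, the $j$-step probabilities are within relative error $(1-c\Phi^2)^j/p_{\min}$ of the stationary ones, where $p_{\min}$ is the least stationary probability~\cite{Mih89,Fil91}. So there is $\ell=O(\tau^2\log m)\lesssim1$, independent of $X$, such that
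\begin{equation}\label{eq:qmix}
\widetilde Q^j(x,y)=(1+O(1/m))\,\mu(y)/n_X\qquad(j\ge\ell).
\end{equation}

\smallskip
\emph{Most trajectories are paths.} At a factor of degree at least three, there are two incoming or two outgoing arcs, so $\phi(x,y)^2\le(1-c)\mu(x)\mu(y)$. The squared probability of a sequence of $L$ real moves is, up to a bounded factor, the product of $\phi(x,y)^2/(\mu(x)\mu(y))$ along it. So the probability is at most $\eta$ if $c_2$ is small. By the girth bound, such a sequence is determined by its endpoints. Conditioning on the times at which the lazy chain moves, we obtain:
\begin{equation}\label{eq:spread}
\parbox{0.82\textwidth}{for all $x,y,j$, the probability of going from $x$ to $y$ in $j$ steps of $\widetilde Q$, with no virtual move and at least $L$ real moves, is at most $\eta$.}
\end{equation}

Fix an entry $i$ and an exit $l$, and consider trajectories of $\widetilde Q$ from $i$ to $l$ with $3\ell$ steps. Call one \emph{good} if all its moves are real and it crosses no factor twice. We claim that the other trajectories have total probability $\lesssim K\eta/m$.

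Suppose that there is a virtual move. If the first one starts by time $2\ell$, the part before it goes from $i$ to one of the $K$ exits. Then~\eqref{eq:spread} applies to that part and~\eqref{eq:qmix} to the rest. Otherwise the last virtual move ends at one of the $K$ entries after time $2\ell$. Then~\eqref{eq:qmix} applies to the part up to that time and~\eqref{eq:spread} to the rest. Each choice of the time contributes $O(K\eta/m)$.

Suppose instead that all moves are real and some factor $a$ is crossed twice, from the arcs $x,x'$ at times $j<j'$. This cuts the trajectory into three pieces. One of them has at least $\ell$ steps and contributes $O(1/m)$ by~\eqref{eq:qmix}. If it is an outer piece, we apply~\eqref{eq:spread} to the middle piece, which contains a cycle. If it is the middle piece, we apply~\eqref{eq:spread} to an outer piece; this is possible because, in $G-O$, the factor $a$ is at distance at least $L$ from $a(i)$ or from $a(l)$. In both cases the remaining outer piece sums to $O(1)$ over $a,x,x'$, since the powers of $\widetilde Q$ have bounded row and column sums. Each pair $j,j'$ thus contributes $O(\eta/m)$, which proves the claim.

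Together with~\eqref{eq:qmix}, this gives
\begin{equation}\label{eq:paths}
n_X\sum_\gamma2^{-3\ell}\binom{3\ell}{|\gamma|}\,Q_X(\gamma)=\mu(l)\,\big(1+\Ot(K\eta)\big).
\end{equation}
Here $\gamma$ ranges over the sequences of real moves from $i$ to $l$ that cross distinct factors, $|\gamma|$ is the number of moves, and $Q_X(\gamma)$ is the product of their probabilities.

\smallskip
\emph{Switching.} Flipping all arcs of $\gamma$ gives a configuration $X'$ in which $l$ is an entry, $i$ is an exit, and the reversed path $\gamma'$ leads from $l$ to $i$. The map $(X,\gamma)\mapsto(X',\gamma')$ is a bijection. In the product $W(X)\mu(i)Q_X(\gamma)$, each factor on $\gamma$ contributes $\chi_a(X_a,X'_a)$, and each inner edge contributes $1/(b_e(X_e)\mu(e))=1/v_e$. Both are symmetric in $X$ and $X'$. Writing $\mu'$ for the masses of $X'$, we get
\[
W(X)\,\mu(i)\,Q_X(\gamma)=W(X')\,\mu'(l)\,Q_{X'}(\gamma').
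\]
Also $n_{X'}=n_X(1+\Ot(1/m))$ when $|\gamma|\le3\ell$.

Let $\mathcal W(\sigma)$ be the total weight of the configurations that equal $\sigma$ on $\vec O$. Multiply~\eqref{eq:paths} by $W(X)\mu(i)$, sum over these configurations, and do the same for $X'$. We obtain
\[
\mathcal W(\sigma)\,\mu(i)\mu(l)=\big(1+\Ot(K\eta)\big)\,\mathcal W(\sigma^{il})\,\mu'(i)\mu'(l).
\]
Since $\mu(i)=v_i/b_i(\sigma_i)$, the ratio $\mathcal W(\sigma)/\prod_{k\in\vec O}b_k(\sigma_k)$ changes by a factor $1+\Ot(K\eta)$ when an entry and an exit are exchanged. Any two $\sigma$ with $K$ entries are linked by at most $K$ exchanges, and $\Ot(K^2\eta)=O(1/K)$. So there is $\lambda>0$ such that
\[
\mathcal W(\sigma)=(1+O(1/K))\,\lambda\prod_{k\in\vec O}b_k(\sigma_k)
\]
whenever $\sigma$ has $K$ entries, that is, equally many ones on the left and on the right. Otherwise $\mathcal W(\sigma)=0$.

By~\eqref{eq:coeff}, $Z_\emptyset$ is the sum of $\mathcal W(\sigma)/\prod_{e\in O}b_e(\sigma_e)$ over those $\sigma$ that agree on the two halves of each edge. So $Z_\emptyset=(1+O(1/K))\lambda$. On the other hand, $Z_O=\sum_\sigma\mathcal W(\sigma)$ is $(1+O(1/K))\lambda$ times the probability that two independent sums of Bernoulli variables with means $(\beta_e)_{e\in O}$ are equal. By Laplace's method, this probability is
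\[
\frac1{2\pi}\int_{-\pi}^{\pi}\prod_{e\in O}\Big(1-4v_e\sin^2\frac\theta2\Big)\,d\theta=\frac{1+O(1/K)}{\sqrt{4\pi V_O}} .\qedhere
\]
\end{proof}

\appendix

\section{Example (Regular Graphs)}\label{sec:example}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
Place the $k$-th elementary symmetric polynomial at every vertex of $H$. Then $Z=Z_k(H)$ and $m=dn/2$. The values $\beta_e=k/d$ and $x_i=\sqrt{k/(d-k)}$ form a fixed point with uniform beliefs. Its covariances equal $-v_e/(d-1)$, so it is nondegenerate, and $(d-1)P$ is the non-backtracking matrix of $H$. Lemma~\ref{lem:value} gives $Z_B=z_{d,k}^{\,n}$.

The Ihara--Bass formula~\cite{Bas92} states that
\[
\det\big(I-z(d-1)P\big)=(1-z^2)^{m-n}\prod_\lambda\big(1-\lambda z+(d-1)z^2\big),
\]
where $\lambda$ runs over the adjacency eigenvalues. Remove the factor $1-(d-1)z$ that comes from $\lambda=d$, and set $z=1/(d-1)$. The matrix-tree theorem then gives
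\[
{\det}'(I-P)=(d-2)\,n\,\st(H)\,s_d^{-n}.
\]
Since $V=nk(d-k)/(2d)$, we get $\zeta=\zeta_k(H)$.

By the same formula, all eigenvalues of $P$ other than the simple eigenvalues $\pm1$ have modulus at most $1-c(d,\gamma)$. Moreover, $P$ is unitarily similar to a block diagonal matrix with blocks of size at most two, in which $\pm1$ form blocks of size one~\cite[Proposition 3.1]{LP16}. So the factor graph is conservative with $\tau=O(\log n)$. The girth gives $\rho\le n^{-\Omega(1)}$, as in the proof of Theorem~\ref{thm:girth}, and~\eqref{eq:logzeta} gives $\log\zeta\ge1$ for large $n$. The first claim now follows from Theorem~\ref{thm:main}.

For the second claim it suffices to show that $\log\zeta\le n^{o(1)}$. Let $p,q\equiv1\pmod 4$ be primes, with $p$ a quadratic non-residue modulo $q$. We use the following facts from~\cite{LPS88}. The graph $X^{p,q}$ is bipartite and $(p+1)$-regular on $n=q(q^2-1)$ vertices. Its second eigenvalue is at most $2\sqrt p$, and its girth is at least $4\log_pq-\log_p4$. The number of non-backtracking walks of length $j$ from a vertex to itself is at most the number of integer solutions of
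\[
x_0^2+4q^2(x_1^2+x_2^2+x_3^2)=p^j .
\]

We count these solutions as in~\cite[Section 4.4]{DSV03}. We may assume that $j\le\tau$ is even and at least the girth, so that $p^{j/2}\ge q^2/2$. Then $x_0\equiv\pm p^{j/2}\pmod{q^2}$, which leaves $O(p^{j/2}/q^2)$ values of $x_0$. An integer $y$ has at most $y^{1/2+o(1)}$ representations as a sum of three squares. So each $x_0$ extends to at most $n^{o(1)}p^{j/2}/q$ solutions. Hence $\tr P^j\le n\cdot n^{o(1)}q^{-3}=n^{o(1)}$ for all $j\le\tau$, and~\eqref{eq:logzeta} completes the proof.
\end{proof}

The formula is accurate even on small graphs, to which the theorem does not apply. The Heawood graph has $n=14$, $d=3$ and $50421$ spanning trees. The value of $z_{3,1}^{\,n}\sqrt{\zeta_1}$ is $23.9$, the Bethe approximation is $7.5$, and the graph has $24$ perfect matchings.

\end{document}
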